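# The price of reflection in inductive inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning machine is reflective if it can tell, at least in the limit, whether its data fit some function that it is able to learn. Some learnable classes have no reflective learner. We determine which resources remove this limitation.

First, coin tosses suffice. A single randomized device makes every learner reflective with probability 1, although no finite team of deterministic reflective learners can match it. Second, we characterize, for every pair of oracles, when one supports reflection on all learnable classes on which the other does. The oracles that support it on every learnable class are exactly those that are high or compute a diagonally non-recursive function.

Finally, we find the corresponding oracles for all four types of reflection in consistent and in finite learning, and for learners that converge to a wrong program on only countably many functions.

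*Keywords:* Inductive inference; Reflection; Self-assessment; Probabilistic learning; Oracles; Baire category

## 1. Motivation and introduction

In Gold's model [1], an inductive inference machine (IIM) reads the values of a recursive function and has to converge to a program for it. Success is promised for a given class of functions. On other data, the machine may settle on a wrong program without warning.

One would therefore like a general method that enables a learner to assess its own competence. No deterministic algorithm does this. We ask what is missing, and whether the missing resource is available to a real machine.

### 1.1. Self-assessment and additional resources

Reliable learners [2,3] and refuting learners [4,5] signal failure on the target as a whole. Jantke [6] proposed to judge the data instead. A finite sample is *acceptable* if it fits some function that the machine learns, and a *reflection* recognizes acceptability in the limit.

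Grieser [7] compared limit, optimistic, pessimistic and exact reflection for the standard identification types. For learning in the limit, the four coincide: a class is reflectively learnable iff it lies in a dense learnable class. The self-describing functions lie in no such class. Grieser concluded that reflection cannot be supplied by any general method. He also observed that pessimistic reflection tends to be harder than optimistic reflection.

For ordinary learning, additional resources have been studied in depth. Exactly the high oracles permit learning all recursive functions [8], and the oracles that give no help are known [9,10]. Kummer and Stephan [11] used domination arguments to compare oracles, and they settled the comparison for recursively enumerable (r.e.) sets. Randomness adds little: success probability above $1/2$ can be matched by one deterministic machine, and any fixed positive probability by a finite team [12]. Enlarging a given learner was studied in [13,14]. In particular, no effective procedure adds infinitely many functions to every learner of a non-dense class [14].

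To our knowledge, neither oracles nor randomness have been investigated for reflection.

Our tools include effective Baire category, which goes back to Mehlhorn [15]. It was applied to learning in [16], where self-reference is shown to produce non-meagre classes. We rely on a theorem of Kjos-Hanssen, Merkle and Stephan [17] and on one of Rupprecht [18,19]. Splitting a category condition into a diagonalization part and a domination part is an idea from set theory; it also underlies the work of Stephan and Yu [20] on lowness for weak genericity.

### 1.2. Results and messages

*Randomness provides a universal reflection mechanism* (Theorem 2). The mechanism does not inspect the learner. With probability 1, it works for all learners at once, and on any given target it leaves the learner's outputs unchanged with probability as close to 1 as desired. In contrast, no finite team of deterministic reflective machines learns the self-describing functions (Corollary 1). So the equivalence between probabilistic and team learning fails for reflection, even at probability 1.

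*All oracles can be compared.* Our main result, Theorem 3, says that $B$ supports reflection on every learnable class on which $A$ does iff one of the following holds:

* $B$ is high or computes a diagonally non-recursive (DNR) function.
* $A$ computes no DNR function, and every class of recursive functions that is dominated by an $A$-recursive function is dominated by a $B$-recursive one.

It follows that almost every oracle in the sense of measure gives all possible help, while almost every oracle in the sense of category gives none.

*Each model has an exact price.* The following table lists the oracles $A$ with which every class of a given type can be learnt reflectively in that type. Here $K$ is the halting problem and $K'$ its jump. The row for *T-CONS* is from [7].

| | limit | optimistic | pessimistic | exact |
|---|---|---|---|---|
| *LIM* | high or DNR | high or DNR | high or DNR | high or DNR |
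| *CONS*, *R-CONS* | high | high | high | high |
| *T-CONS* | all | all | all | all |
| *FIN* | high | $A\ge_T K$ | $A\ge_T K'$ | $A\ge_T K'$ |

For finite learning, pessimism thus costs exactly one jump more than optimism.

As in [6,7], our machines for learning in the limit are reflective because every sample is acceptable to them. Theorem 4 explains what a user gains: reflective learning amounts to converging wrongly on a meagre set only. This set can always be made countable iff the oracle is high or of PA degree, and empty iff it is high. The statement on countable sets extends a theorem of Jockusch [21]. Theorem 7 shows that randomness also helps when the reflection has to reject data.

Sections 2 and 3 contain the definitions. Section 4 treats learning in the limit, reliability, consistent learning and finite learning, in this order.

## 2. Inductive inference with oracles

Let $\mathcal R$ be the class of total recursive functions. Fix a Gödel numbering $\varphi$ with step-counting functions $\Phi_i$, and an injective recursive function $pad$ with $\varphi_{pad(i,n)}=\varphi_i$. Standard facts of recursion theory can be found in [22].

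Strings are finite sequences of natural numbers and are identified with their codes. We write $\sigma\preceq\tau$ for the prefix relation and $\sigma\prec\tau$ for its strict version. Concatenation is written $\sigma\tau$ or $\sigma f$, and $e\diamond f$ is the sequence $f$ preceded by the number $e$. The first $n$ values of $f$ form the string $f[n]$. A program $z(\tau)$ for $\tau0^\infty$ can be computed from $\tau$. A class is *dense* (initially complete in [7]) if every string is a prefix of one of its members. Functions are always presented in canonical order.

An *$A$-IIM* is a partial $A$-recursive map from strings to programs. The programs have no access to $A$.

**Definition 1.** Let $M$ be an $A$-IIM.

1. $LIM(M)$ is the class of all $f\in\mathcal R$ such that the values $M(f[n])$ are defined and converge to a program for $f$.
2. $CONS(M)$ is the class of all $f\in LIM(M)$ such that $\varphi_{M(\tau)}$ extends $\tau$ for every $\tau\prec f$. For *R-CONS*, the machine must also be total. For *T-CONS*, it must be total and consistent on all strings.
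3. A *finite* $A$-IIM is total and may output the symbol ?. Once it has output a program, it repeats this program on all extensions. $FIN(M)$ is the class of all $f\in\mathcal R$ on which it outputs a program for $f$.

For each of these types $\mathcal{IT}$, we call $\mathcal{IT}(M)$ the *scope* of $M$. The subclasses of scopes of $A$-IIMs form $\mathcal{IT}[A]$. An empty oracle is omitted.

By the usual delaying argument, every class in $LIM[A]$ is learnt by a total $A$-IIM.

For $\mathcal C\subseteq\mathcal R$, let
$$\mathcal C^*=\{e\diamond f\mid f\in\mathcal C,\ \varphi_e=e\diamond f\}.$$
By the recursion theorem, for every $f\in\mathcal C$ there is an $e$ with $e\diamond f\in\mathcal C^*$. The class $\mathcal C_s=\mathcal R^*$ of self-describing functions belongs to *FIN* and to *R-CONS*.

Write $r\le^*g$ if $r(n)\le g(n)$ for almost all $n$. A function is *eventually different* if it agrees with each recursive function at only finitely many places.

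**Definition 2.** An oracle $A$ is *high* if $K'\le_TA'$. It is *DNR* if it computes a total $d$ with $d(i)\ne\varphi_i(i)$ for all $i$, and *PA* if it computes a $\{0,1\}$-valued such $d$. A class $\mathcal F\subseteq\mathcal R$ is *$A$-bounded* if there is a $g\le_TA$ with $r\le^*g$ for all $r\in\mathcal F$.

We use the following known results.

**Theorem 1.**

1. ([8]; Martin, see [22]) *$A$ is high iff $\mathcal R\in LIM[A]$ iff $\mathcal R$ is $A$-bounded.*
2. ([17, Theorem 5.1]) *$A$ computes an eventually different function iff $A$ is high or DNR.*
3. ([18]; see [19, Section 3.1.1 and Theorem 4.2]) *If $A$ is neither high nor DNR, then no union of uniformly $\Pi^0_1(A)$ nowhere dense subsets of $\mathbb N^{\mathbb N}$ contains $\mathcal R$.*

We also need an elementary estimate.

**Lemma 1.** *Let $u$ and $G$ be nondecreasing, with $u(n)>n$ for all $n$. Put $n_0=0$ and $n_{i+1}=u(n_i)$. If $n_{i+1}\le G(n_i)$ for almost all $i$, then $u\le^*G\circ G$.*

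**Proof.** For large $i$ and $n_i\le n<n_{i+1}$, we have $u(n)\le n_{i+2}\le G(n_{i+1})\le G(G(n_i))\le G(G(n))$. □

## 3. Reflective inference with oracles

We relativize the definitions of [7]. Fix a type $\mathcal{IT}$ and an $A$-IIM $M$. A string is *acceptable* if it is a prefix of a function in the scope of $M$, and *inacceptable* otherwise.

A *reflection* for $M$ is a total $A$-recursive map $R$ from strings to $\{0,1\}$ with two properties:

1. $R$ converges to 1 on every function in the scope.
2. $R$ converges to 0 on every recursive function that has an inacceptable prefix.

It is *optimistic* if it outputs 0 only on inacceptable strings, *pessimistic* if it outputs 1 only on acceptable strings, and *exact* if it is both. If the scope is dense, the constant 1 is an exact reflection.

**Definition 3.** $\mathcal{IT}\text{-}Refl[A]$ consists of the subclasses of scopes of $A$-IIMs that have a reflection. For $\lambda=o,p,e$, the type $\mathcal{IT}\text{-}\lambda Refl[A]$ requires an optimistic, pessimistic or exact reflection, respectively. The case $\lambda=\varepsilon$ imposes no further requirement.

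The oracle $A$ is *universal* for $\mathcal{IT}\text{-}\lambda Refl$ if $\mathcal{IT}\subseteq\mathcal{IT}\text{-}\lambda Refl[A]$.

An oracle can help both with learning and with self-assessment. To isolate the second effect, we consider the classes that are already learnable without it:
$$REFL[A]=LIM\cap LIM\text{-}Refl[A].$$
We call $A$ *useless* if $REFL[A]=REFL[\emptyset]$.

## 4. Results

### 4.1. Learning in the limit

A *switch* for $\mathcal C$ is a total map $S$ from strings to $\mathbb N\cup\{?\}$ such that:

* on every $f\in\mathcal C$, it converges either to ? or to a program for $f$;
* the functions on which it converges to a correct program form a dense class.

For a total IIM $M$, let $S\triangleright M$ output $S(\tau)$ if this is a number, and $M(\tau)$ otherwise. This machine learns $\mathcal C\cap LIM(M)$ and has a dense scope. Hence it is exactly reflective.

For a function $d$ with positive values, define
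$$S_d(\tau)=\begin{cases}z(\sigma\,d(|\sigma|))&\text{if }\tau=\sigma\,d(|\sigma|)\,0^k\text{ for some }\sigma\text{ and }k\ge0,\\ ?&\text{otherwise.}\end{cases}$$

**Theorem 2.**

1. *If $d$ is eventually different, then $S_d$ is a switch for $\mathcal R$. Hence $LIM\text{-}eRefl[A]=LIM[A]$ whenever $A$ is high or DNR.*
2. *Fix $c\in\mathbb N$, and draw each $d(n)$ independently and uniformly from $\{1,\dots,2^{n+c+1}\}$. With probability 1, for all total IIMs $M$, the machine $S_d\triangleright M$ learns $LIM(M)$ and is exactly reflective. For each fixed $f$, it agrees with $M$ on all prefixes of $f$ with probability at least $1-2^{-c}$.*

**Proof.** (1) Let $f\in\mathcal R$. If $f$ has finite support, then $S_d$ is constant from the last nonzero value on, and its output is ? or a program for $f$. Otherwise, the last nonzero position of $f[n]$ tends to infinity. Since $f$ and $d$ agree only finitely often, $S_d$ converges to ?. Moreover, $S_d$ learns $\sigma\,d(|\sigma|)\,0^\infty$ for every $\sigma$.

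The second claim follows from Theorem 1(2), because $d+1$ is eventually different whenever $d$ is.

(2) For fixed $f$, we have $\sum_n\Pr[d(n)=f(n)]\le2^{-c}$. This gives the last claim. By the Borel–Cantelli lemma and the countability of $\mathcal R$, the function $d$ is almost surely eventually different. □

If $LIM(M)$ is not dense, the mechanism almost surely adds infinitely many functions to it. So it also performs the task that [14] proves impossible for deterministic procedures.

We now turn to arbitrary oracles. An *extension map* is a total map $s$ on strings with $\tau\prec s(\tau)$. A function $f$ *follows $s$ at $\tau$* if $s(\tau)\prec f$. A class is *$A$-meagre* if there is an $A$-recursive extension map that each of its members follows at only finitely many strings. The next lemma adapts the diagonalization used in [6,7].

**Lemma 2.** *Every class in $LIM\text{-}Refl[A]$ is $A$-meagre.*

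**Proof.** Let $R$ be a reflection for $M$. Let $s(\tau)$ be the first $\rho\succ\tau$, found by dovetailing, such that

* (a) $R(\rho)=0$, or
* (b) $M(\tau)$ and $M(\rho)$ are defined and different, or
* (c) $M(\tau)$ is defined and $\varphi_{M(\tau)}(x){\downarrow}\ne\rho(x)$ for some $x<|\rho|$.

The search terminates. If $\tau$ is inacceptable, a prefix of $\tau0^\infty$ satisfies (a). Otherwise, $\tau\prec f$ for some $f\in LIM(M)$. Either $M$ changes its mind later on $f$, which gives (b), or $\varphi_{M(\tau)}=f$. In that case, any extension of $\tau$ that deviates from $f$ satisfies (c).

Finally, let $f\in LIM(M)$, and suppose that $M$ and $R$ have converged on $f$ by $\tau\prec f$. Then no $\rho$ with $\tau\prec\rho\prec f$ satisfies (a), (b) or (c). So $f$ does not follow $s$ at $\tau$. □

The converse does not follow by relativization. It is easy to find a dense set of $A$-recursive functions outside an $A$-meagre class, but a learner can only add *recursive* functions to its scope. We therefore translate category into a domination property of recursive functions.

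For $f,y\in\mathcal R$, put
$$a_{f,y}(\sigma)=\sup\{k\mid\sigma\,y[k]\prec f\},\qquad\text{where }\sup\emptyset=0.$$
If $f$ is not of the form $\sigma y$, then $a_{f,y}$ is a total recursive function. Call $\mathcal C\subseteq\mathcal R$ *$A$-apart from $y$* if it contains no function of the form $\sigma y$ and the class $\{a_{f,y}\mid f\in\mathcal C\}$ is $A$-bounded.

**Lemma 3.** *Let $\mathcal C\subseteq\mathcal R$.*

1. *If $A$ is neither high nor DNR and $\mathcal C$ is $A$-meagre, then $\mathcal C$ is $A$-apart from some $y\in\mathcal R$.*
2. *If $\mathcal C$ is $B$-apart from some $y\in\mathcal R$, then $\mathcal C$ has a $B$-recursive switch.*

**Proof.** (1) Let $s$ witness that $\mathcal C$ is $A$-meagre. The sets
$$P_{\sigma,m}=\{y\in\mathbb N^{\mathbb N}\mid\sigma y\text{ follows }s\text{ at no string of length}\ge m\}$$
are uniformly $\Pi^0_1(A)$. They are nowhere dense: if $|\rho|\ge m$ and $s(\sigma\rho)=\sigma\rho\rho'$, then no extension of $\rho\rho'$ lies in $P_{\sigma,m}$. By Theorem 1(3), some $y\in\mathcal R$ lies in none of them. Every $\sigma y$ therefore follows $s$ infinitely often and is not in $\mathcal C$.

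Let $g(\sigma)$ be the least $k$ such that $s(\tau)\preceq\sigma\,y[k]$ for some $\tau\succeq\sigma$. Then $g$ is total and $A$-recursive. Let $f\in\mathcal C$. If $\sigma\not\prec f$, then $a_{f,y}(\sigma)=0$. If $\sigma\prec f$ is longer than every string at which $f$ follows $s$, then $a_{f,y}(\sigma)<g(\sigma)$. Thus $a_{f,y}\le^*g$.

(2) Let $h\le_TB$ dominate all $a_{f,y}$ with $f\in\mathcal C$. On input $\tau$, look for the shortest $\sigma$ such that $\tau=\sigma\,y[k]$ with $k>h(\sigma)$. Output a fixed program for $\sigma y$ if there is such a $\sigma$, and ? otherwise.

For $f\in\mathcal C$, only finitely many $\sigma$ satisfy $a_{f,y}(\sigma)>h(\sigma)$. Each of them qualifies for only finitely many $\tau\prec f$. So the outputs converge to ?.

If $f$ has the form $\sigma y$, take the shortest such $\sigma$. On all long prefixes of $f$, this $\sigma$ qualifies and no shorter string does. So the switch learns the dense class of all functions $\sigma y$. □

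**Lemma 4.** *For $\mathcal C\in LIM[A]$ and $\lambda\in\{\varepsilon,o,p,e\}$, the following are equivalent:*

1. *$\mathcal C\in LIM\text{-}\lambda Refl[A]$.*
2. *$\mathcal C$ is $A$-meagre.*
3. *$\mathcal C$ is contained in a dense class from $LIM[A]$.*

**Proof.** Lemma 2 gives (1)⇒(2). An $A$-meagre class has an $A$-recursive switch, by Theorem 2 if $A$ is high or DNR, and by Lemma 3 otherwise. This gives (2)⇒(3). The constant reflection gives (3)⇒(1). □

**Lemma 5.** *A class $\mathcal C\subseteq\mathcal R$ is $A$-meagre iff $\mathcal C^*$ is.*

**Proof.** If $s$ works for $\mathcal C$, then $e\diamond\sigma\mapsto e\diamond s(\sigma)$ works for $\mathcal C^*$, with any nonempty value at the empty string.

Conversely, let $s$ work for $\mathcal C^*$. Given $\sigma$, put $\sigma_0=\sigma$ and define $\sigma_{e+1}$ by
$$e\diamond\sigma_{e+1}=s(e\diamond\sigma_e)\qquad(e=0,\dots,|\sigma|).$$
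Let $t(\sigma)=\sigma_{|\sigma|+1}$. If $f$ follows $t$ infinitely often, then $e\diamond f$ follows $s$ infinitely often for every $e$. This is impossible for $f\in\mathcal C$, since some $e\diamond f$ lies in $\mathcal C^*$. □

**Corollary 1.** *For every $\lambda$, an oracle is universal for $LIM\text{-}\lambda Refl$ iff it is high or DNR. Moreover, $\mathcal C_s$ is not covered by finitely many classes from $LIM\text{-}Refl$.*

**Proof.** Sufficiency is Theorem 2. Let $A$ be neither high nor DNR. The class $\mathcal R$ is not $A$-apart from any $y\in\mathcal R$, because it contains $y$. By Lemmas 3 and 5, neither $\mathcal R$ nor $\mathcal C_s$ is $A$-meagre. So $\mathcal C_s\notin LIM\text{-}Refl[A]$ by Lemma 2.

A function that follows $s_1\circ\dots\circ s_k$ infinitely often follows each $s_i$ infinitely often. Hence finite unions of $\emptyset$-meagre classes are $\emptyset$-meagre, and the last claim follows. □

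We can now prove the main result.

**Theorem 3.** *For all oracles $A$ and $B$, we have $REFL[A]\subseteq REFL[B]$ iff*

1. *$B$ is high or DNR, or*
2. *$A$ is not DNR and every $A$-bounded class of recursive functions is $B$-bounded.*

**Proof.** Under (1), we have $REFL[B]=LIM$. So assume that $B$ is neither high nor DNR. We show that the inclusion is equivalent to (2).

*Sufficiency.* Assume (2). Then $A$ is not high, since otherwise $\mathcal R$ would be $A$-bounded and hence $B$-bounded. Let $\mathcal C\in REFL[A]$. By Lemmas 2 and 3(1), it is $A$-apart from some $y\in\mathcal R$. By (2), it is $B$-apart from $y$. Lemma 3(2) provides a $B$-recursive switch. Combining this switch with a total recursive learner for $\mathcal C$ shows that $\mathcal C\in REFL[B]$.

*Necessity.* Assume the inclusion. We first observe that
$$\text{every }A\text{-meagre class }\mathcal C\subseteq\mathcal R\text{ is }B\text{-meagre.}\tag{$*$}$$
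Indeed, $\mathcal C^*$ belongs to $LIM$ and is $A$-meagre by Lemma 5. By Lemma 4, it belongs to $REFL[A]$ and hence to $REFL[B]$. Lemmas 2 and 5 now give $(*)$.

If $A$ were DNR, it would compute an eventually different $d$. The map $\tau\mapsto\tau\,d(|\tau|)$ would then make $\mathcal R$ $A$-meagre. But $\mathcal R$ is not $B$-meagre, as seen in Corollary 1. So $A$ is not DNR.

Next, let $g\le_TA$, without loss of generality strictly increasing. We construct a $B$-recursive function that dominates every recursive $r\le^*g$. Let
$$\mathcal C=\{f\in\mathcal R\mid\text{for almost all }n\text{ there is an }x\in[n,g(n)]\text{ with }f(x)\ne0\}.$$
The map $\tau\mapsto\tau0^{g(|\tau|)+1}$ shows that $\mathcal C$ is $A$-meagre. By $(*)$ and Lemma 3(1), there are $y\in\mathcal R$ and $h\le_TB$ with $a_{f,y}\le^*h$ for all $f\in\mathcal C$. Define
$$G(n)=n+1+\max\bigl\{h(\sigma)\bigm||\sigma|\le n,\ \text{all entries of }\sigma\text{ lie in }\{1,y(0),\dots,y(n)\}\bigr\}.$$
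This function is nondecreasing and $B$-recursive.

Let $r\in\mathcal R$ satisfy $r(m)\le g(m)$ for all $m\ge m_0$, and put
$$u(n)=1+\max\bigl(\{n\}\cup\{r(m)\mid m_0\le m\le n\}\bigr).$$
Then $u$ is recursive and nondecreasing, $r\le^*u$, and $n<u(n)\le g(n)+1$. Put $n_0=0$ and $n_{i+1}=u(n_i)$. Consider the recursive function
$$f=\rho_0\rho_1\rho_2\cdots,\qquad\text{where }\rho_i=y[n_{i+1}-n_i-1]\,1.$$
For $n_i\le n<n_{i+1}$, the position $n_{i+1}-1$ lies in $[n,g(n)]$, and $f$ has the value 1 there. Hence $f\in\mathcal C$. For almost all $i$, it follows that
$$n_{i+1}-n_i-1\le a_{f,y}(f[n_i])\le h(f[n_i]).$$
All entries of $f[n_i]$ lie in $\{1,y(0),\dots,y(n_i)\}$, so $n_{i+1}\le G(n_i)$ for these $i$. Lemma 1 yields $r\le^*G\circ G$. Since $G$ does not depend on $r$, this proves (2). □

**Corollary 2.** *An oracle $A$ is useless iff it is not DNR and every $A$-bounded class is $\emptyset$-bounded. In particular, every 2-generic oracle is useless. So the useless oracles form a comeagre set, while the universal ones have measure 1.*

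**Proof.** The first claim is Theorem 3 with $B=\emptyset$. The claim about measure follows from Theorem 2.

Let $A$ be 2-generic. Then $A$ is not DNR [22]. Let $g=\Gamma^A$ be total, for a Turing functional $\Gamma$. By genericity, there is a $p\prec A$ such that, for every $n$, every binary $q\succeq p$ has an extension on which $\Gamma(n)$ converges. Search for one such extension for each $q\succeq p$ of length $|p|+n$, and let $h(n)$ be the largest value found. Then $h$ is recursive.

Suppose that $r\in\mathcal R$ exceeds $h$ infinitely often. For every $m$, the r.e. set $\{q\mid\exists n\ge m:\Gamma^q(n){\downarrow}<r(n)\}$ is dense above $p$, so $A$ meets it. Thus $r\not\le^*g$. Hence $h$ dominates every recursive function that $g$ dominates. □

Every oracle with $LIM[A]=LIM$ is recursive in $K$ [9]. So a 2-generic oracle makes new classes learnable, yet it helps no learnable class to become reflectively learnable. On r.e. sets, however, we obtain the ordering that Kummer and Stephan [11] found for learning.

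**Corollary 3.** *For r.e. sets $A$ and $B$, we have $REFL[A]\subseteq REFL[B]$ iff $A\le_TB$ or $B$ is high.*

**Proof.** Sufficiency is clear. Assume that the inclusion holds, that $B$ is not high, and that $A\not\le_TB$. By Arslanov's completeness criterion [22], $B$ is not DNR. Fix an enumeration $(A_s)$ of $A$, and let $g(m)$ be the least $s$ with $A_s[m]=A[m]$. By Theorem 3, some $h\le_TB$ dominates all recursive $r\le g$.

As $A\not\le_TB$, we have $g(m)>h(m)$ infinitely often. Given $n$, the oracle $B$ can therefore find $m_n\ge n$ and $s_n>h(m_n)$ such that a number below $m_n$ enters $A$ at stage $s_n$. Since $B$ is not high, some increasing recursive $u$ satisfies $u(n)\ge s_n$ infinitely often.

Let $r(m)$ be the least $s$ with $A_s[m]=A_{u(m)}[m]$. Then $r$ is recursive and $r\le g$. But $r(m_n)\ge s_n>h(m_n)$ for infinitely many $n$, a contradiction. □

### 4.2. From reflection to reliability

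The *deception set* of a total IIM consists of all $f\in\mathbb N^{\mathbb N}$ on which it converges to a program that does not compute $f$. An empty deception set means reliability on all total functions [2,3]. We determine how small this set can be made.

The following lemma collects two standard arguments, which we also use in the remaining subsections.

**Lemma 6.**

1. *If $A$ is high, some total $A$-IIM learns $\mathcal R$ and is consistent on all strings.*
2. *Let $M$ be a partial $A$-recursive map into $\mathbb N\cup\{?\}$, and let $R$ be a total $A$-recursive map into $\{0,1\}$. Then $A$ is high if the following conditions hold.*
   * *(a) On every $f\in\mathcal C_s$, $M$ converges to a number and $R$ converges to 1.*
   * *(b) Let $f\in\mathcal R$ and $h\in\mathbb N$. If, for almost all $\tau\prec f$, $R(\tau)=1$ and $M(\tau)$ is undefined or equal to $h$, then $\varphi_h=f$.*

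**Proof.** (1) Let $t\le_TA$ dominate all recursive functions. On input $\tau$, find the least pair $\langle e,c\rangle$ with $\Phi_e(x)\le t(x)+c$ and $\varphi_e(x)=\tau(x)$ for all $x<|\tau|$, and output $e$. For each $f\in\mathcal R$, some pair passes this test on all prefixes. The search converges to the least such pair.

(2) Given $f\in\mathcal R$, call a triple $(e,m,h)$ *refuted* if some $\tau\prec e\diamond f$ with $|\tau|\ge m$ satisfies $R(\tau)=0$ or $M(\tau){\downarrow}\ne h$. The refuted triples can be enumerated from $A$ and the values of $f$. By (a), some triple is never refuted. By (b), every such triple satisfies $\varphi_h=e\diamond f$.

At each stage, take the least triple not yet refuted and output a fixed program for $x\mapsto\varphi_h(x+1)$. This learns $\mathcal R$, so $A$ is high by Theorem 1(1). □

**Theorem 4.** *A class belongs to $LIM\text{-}Refl[A]$ iff it is learnt by a total $A$-IIM with a meagre deception set. Furthermore, every class in $LIM$ is learnt by a total $A$-IIM whose deception set is*

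1. *meagre, iff $A$ is high or DNR;*
2. *countable, iff $A$ is high or PA;*
3. *empty, iff $A$ is high.*

Here "meagre" has its classical topological meaning. Assertion (3) is essentially a consequence of [8] and is included for comparison. Jockusch [21] proved that $A$ computes a list of sets that includes all recursive sets iff $A$ is high or PA. The proof of (2) extends this from lists to arbitrary countable $\Sigma^0_2(A)$ classes.

**Proof.** Suppose that $M$ has a meagre deception set. Since $LIM(M)$ is countable, the set on which $M$ converges is meagre. By Baire's theorem, every $\tau$ has an extension on which $M$ changes its mind. Mapping $\tau$ to the first such extension shows that $LIM(M)$ is $A$-meagre, and Lemma 4 applies.

Conversely, let $\mathcal C\in LIM\text{-}Refl[A]$. Take a total $A$-IIM $M$ for $\mathcal C$ and an extension map $s$ from Lemma 2. On input $\tau$, output $pad(M(\tau),k)$, where $k$ is the number of $\sigma$ with $s(\sigma)\preceq\tau$. This machine learns $\mathcal C$. It converges only on functions that follow $s$ finitely often, and these form a meagre set.

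Assertion (1) now follows from Corollary 1. For (3), the machine of Lemma 6(1) has an empty deception set. The converse follows from Lemma 6(2), applied to a learner for $\mathcal C_s$ and the constant $R=1$.

We turn to (2). High oracles suffice by (3). A PA oracle computes a member of every nonempty $\Pi^0_1$ class of sets [22]. So it computes a set
$$E\supseteq\{(h,x,v)\mid\varphi_h(x)=v\}$$
that contains at most one triple $(h,x,v)$ for each pair $(h,x)$.

Given a total IIM $M$ and an input $\tau$, let $h=M(\tau)$. Output $pad(h,0)$ if $(h,x,\tau(x))\in E$ for all $x<|\tau|$, and $pad(h,|\tau|+1)$ otherwise. The new machine learns $LIM(M)$. It can converge only to programs $pad(h,0)$, and to each of them on at most one function. So its deception set is countable.

Conversely, let $M$ learn $\mathcal C_s$ with a countable deception set, and assume that $A$ is not PA. We show that $A$ is high.

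For $k=\langle e,m\rangle$, let $T_k$ be the tree of binary strings $\sigma$ such that the values $M(e\diamond\sigma[l])$, $m\le l\le|\sigma|$, are all equal. These trees are uniformly $A$-recursive. Each has only countably many paths, because $M$ converges on only countably many functions. Every recursive binary sequence is a path of some $T_k$, because $M$ learns $\mathcal C_s$.

Let $T$ be a recursive binary tree whose paths are exactly the $\{0,1\}$-valued DNR functions. For binary $\sigma$, consider the $A$-recursive tree
$$U_{k,\sigma}=\{\rho\in T\mid\sigma\rho\in T_k\}.$$
Its paths form a countable compact set. If this set were nonempty, it would have an isolated point. That point would be $A$-recursive, making $A$ PA. Hence every $U_{k,\sigma}$ is finite.

Let $g(n)$ be the least $l$ such that no $U_{k,\sigma}$ with $k\le n$ and $|\sigma|\le n$ contains a string of length $l$. Then $G(n)=n+g(n)$ is nondecreasing and $A$-recursive.

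Let $u$ be any nondecreasing recursive function with $u(n)>n$, and define $n_i$ as in Lemma 1. Let $\rho_i$ be the first string in $T$ of length $n_{i+1}-n_i$. The sequence $\rho_0\rho_1\cdots$ is recursive, so it is a path of some $T_k$. Thus $\rho_i\in U_{k,\rho_0\cdots\rho_{i-1}}$ for all $i$. For $n_i\ge k$, this gives $n_{i+1}\le G(n_i)$. By Lemma 1, $u\le^*G\circ G$. So $\mathcal R$ is $A$-bounded, and $A$ is high. □

### 4.3. Consistent learning

For *T-CONS*, no oracle is needed [7]. For the other two consistent types, reflection is as expensive as learning all recursive functions.

**Theorem 5.** *Let $\mathcal{IT}$ be CONS or R-CONS, and let $\lambda\in\{\varepsilon,o,p,e\}$. An oracle is universal for $\mathcal{IT}\text{-}\lambda Refl$ iff it is high.*

**Proof.** For a high oracle, use the machine of Lemma 6(1) with the constant reflection.

Conversely, let $\mathcal C_s\subseteq CONS(M)$, and let $R$ be a reflection for $M$. Condition (a) of Lemma 6(2) is clear. For (b), suppose that $R$ converges to 1 on $f\in\mathcal R$. Then all prefixes of $f$ are acceptable, so $M$ is defined and consistent on them. If it outputs $h$ on almost all of them, then $\varphi_h=f$. □

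### 4.4. Finite learning

For a finite IIM $M$, call $\tau$ *final* if $M(\tau)\ne{?}$ and $M$ outputs ? on all proper prefixes of $\tau$. Distinct final strings are incomparable. If $M(\sigma)=h\in\mathbb N$, then $\varphi_h$ is the only function in the scope that can extend $\sigma$.

**Theorem 6.** *An oracle $A$ is universal*

1. *for $FIN\text{-}Refl$ iff $A$ is high;*
2. *for $FIN\text{-}oRefl$ iff $K\le_TA$;*
3. *for $FIN\text{-}pRefl$, and likewise for $FIN\text{-}eRefl$, iff $K'\le_TA$.*

**Proof.** *Sufficiency.* Let $M$ be a recursive finite IIM.

For (1), let $t\le_TA$ dominate all recursive functions. Put $R(\sigma)=1$ iff $M(\sigma)$ is a program that computes $\sigma(x)$ within $t(|\sigma|)$ steps for each $x<|\sigma|$. Then $R$ converges to 1 on $FIN(M)$ and to 0 on all other functions.

For (2) and (3), use $K$ to compute a number $v(\tau)\ne\varphi_{M(\tau)}(|\tau|)$ for each final $\tau$. Let $M'$ wait for a prefix $\tau w$ with $\tau$ final for $M$ and $w\in\mathbb N$. It then outputs $z(\tau w)$ if $w=v(\tau)$, and $M(\tau)$ otherwise. Thus
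$$FIN(M')=FIN(M)\cup\{\tau\,v(\tau)\,0^\infty\mid\tau\text{ final}\}.$$
Call $\sigma$ *plausible* if, for some final $\tau$,

* (a) $\sigma\prec\tau\,v(\tau)\,0^\infty$, or
* (b) $\tau\prec\sigma$ and $\varphi_{M(\tau)}$ extends $\sigma$.

Plausibility is decidable from $K$. Indeed, if $\sigma$ has no final proper prefix, one only has to ask whether it has a final extension. Otherwise, there is only one $\tau$ to consider. Acceptable strings are plausible, and so are prefixes of plausible strings.

Suppose that all prefixes of $f$ are plausible. If $f$ has no final prefix, they all satisfy (a). If $f$ has a final prefix $\tau$, then $f=\tau\,v(\tau)\,0^\infty$ or $f=\varphi_{M(\tau)}$. In each case, all prefixes of $f$ are acceptable for $M'$. So plausibility defines an optimistic reflection.

A string is acceptable iff it satisfies (a), or satisfies (b) with $\varphi_{M(\tau)}$ total. This is decidable from $K'$, which gives an exact reflection.

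*Necessity.* Let $M$ be a finite $A$-IIM with $\mathcal C_s\subseteq FIN(M)$, and let $R$ be a reflection for it. Every program that $M$ outputs on an acceptable string extends that string. So Lemma 6(2) applies as in Theorem 5, and $A$ is high.

Now let $R$ be optimistic or pessimistic. We assume $K\not\le_TA$ and derive a contradiction. Let $H(k)\ge1$ be the halting time of $\varphi_k(k)$, with $H(k)=\infty$ for $k\notin K$. By the recursion theorem with parameters, we can compute from $k$ and $j$ a program $e=e(k,j)$ that behaves as follows, where $s=H(k)$.

* $\varphi_e(0)=e$, and $\varphi_e(x)=0$ for $0<x<s$.
* On input $s+i$, it first waits until $j$ enters $K$. It then outputs 1 if $i<s$ and $\varphi_i(s+i)=0$ within $H(j)$ steps. Otherwise it outputs 0.

Fix $j$. Call $k$ *early* if there are $m$ and $h$ such that $\tau=e(k,j)\diamond0^m$ satisfies
$$M(\tau)=h,\qquad R(\tau)=1,\qquad H(k)>\max\{m,h\}.$$
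Every $k\notin K$ is early, because then $e\diamond0^\infty\in\mathcal C_s$. The set of early numbers is r.e. in $A$, uniformly in $j$, whereas the complement of $K$ is not r.e. in $A$. So $A$ can find an early $k\in K$, together with $e$, $s$, $\tau$ and $h$.

For $D\subseteq\{0,\dots,s-1\}$, let $f_D$ have the value $e$ at 0, the value 1 at $s+i$ for $i\in D$, and the value 0 elsewhere. Every $f_D$ extends $\tau$.

Suppose that $j\in K$. Then $\varphi_e=f_D$ for
$$D=\{i<s\mid\varphi_i(s+i)=0\text{ within }H(j)\text{ steps}\}.$$
This function lies in $\mathcal C_s$, so $\varphi_h=f_D$. If $h$ were in $D$, then $\varphi_h(s+h)$ would be both 0 and 1. Hence $h\notin D$ and $\varphi_h(s+h)=0$. Since $h<s$, this computation takes more than $H(j)$ steps. We have shown that
$$j\in K\implies H(j)<\Phi_h(s+h)<\infty\ \text{ and some }f_D\text{ lies in }FIN(M).\tag{$**$}$$

To decide whether $j\in K$, run $\varphi_h(s+h)$. If it halts, $(**)$ bounds the time at which $j$ can enter $K$. If $R$ is pessimistic, it does halt, because $\tau$ is acceptable.

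If $R$ is optimistic, search in parallel for a rejected prefix of each of the finitely many $f_D$. If this search succeeds, then $j\notin K$ by $(**)$. It does succeed if $\varphi_h(s+h)$ diverges, since $\tau$ is then inacceptable. So $K\le_TA$, the desired contradiction. This proves (2).

Finally, let $R$ be pessimistic. The set
$$E=\{M(\tau)\mid R(\tau)=1,\ M(\tau)\ne{?}\}$$
is r.e. in $A$. It consists of programs of total functions and contains a program for each member of $\mathcal C_s$. Therefore
$$\varphi_i\text{ is total}\iff\exists h\in E\ \forall x:\ \Phi_i(x)\le\varphi_h(x+1).$$
For $h\in E$, the universal statement can be decided from $K$, and we already know that $K\le_TA$. So the totality problem is r.e. in $A$. Its complement is r.e. in $K$. Hence $K'\le_TA$. □

Pessimistic reflection for all finite learners thus needs two jumps. If one mind change is permitted, coin tosses are enough. As usual, initial outputs ? are not counted as hypotheses.

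**Theorem 7.** *Let $A$ be DNR. Every class in FIN is learnt in the limit by an $A$-IIM that makes at most one mind change and has a pessimistic reflection. Every string has an extension that is inacceptable for this machine. For each $c$, the oracle can be replaced by coin tosses, with success probability at least $1-2^{-c}$.*

**Proof.** By the s-m-n theorem, $A$ computes a function $d$ with $d(h,n)\ne\varphi_h(n)$ for all $h$ and $n$. If each $d(h,n)$ is instead drawn uniformly from $2^{h+n+c+2}$ values, this property fails with probability at most $2^{-c}$.

Let $M$ be a recursive finite IIM. Suppose that $\sigma$ extends a final string $\tau$, and let $h=M(\tau)$. A *hit* of $\sigma$ is a position $n\ge|\tau|$ with $\sigma(n)=d(h,n)$. The new machine copies $M$ until the first hit $n$, and outputs $z(\sigma[n+1])$ from then on. Functions in $FIN(M)$ have no hits, so they are still learnt.

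Put $R(\sigma)=1$ iff $\sigma$ extends a final string and has either no hit or only zeros after its first hit. In the first case the machine learns $\sigma\,d(h,|\sigma|)\,0^\infty$, and in the second it learns $\sigma0^\infty$. So $R$ outputs 1 only on acceptable strings, and hence converges to 0 after an inacceptable prefix. It converges to 1 on every function that is learnt.

Finally, a string incomparable with all final strings is inacceptable. Any other string has an extension with a nonzero value after its first hit, and this extension is inacceptable. □

By Corollary 1, no deterministic machine without an oracle learns $\mathcal C_s$ reflectively, however many mind changes it makes.
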